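\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_v}
\newcommand{\SE}{\Sigma_e}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\Active}{\mathit{Active}}
\newcommand{\Wait}{\mathit{Wait}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mB}{\mathcal{B}}

\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{Computing Crisp Simulations and Crisp Directed Simulations\\ between Fuzzy Graphs by Scanning Merged Lists}
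\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crisp simulations and crisp directed simulations compare the vertices of graphs whose edges and labels have degrees in $[0,1]$. Nguyen proved that, for fixed sets of labels, the largest relation of either kind between two finite fuzzy graphs can be computed in time $O((m+n)n)$, where $n$ counts the vertices and $m$ the nonzero edges. This article gives a simpler proof. We merge the edges that have to be matched with the edges that may match them, in descending order of degree. The matching condition then concerns only the first surviving entry of each merged list, and one pass through every list enforces it. A single loop, with a single correctness proof, handles both kinds of simulation. Since the merged lists need not be stored, it uses only $O(n^2)$ words of memory. We also apply it to finite fuzzy automata over a fixed alphabet.
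\end{abstract}

\section{Introduction}
\label{sec:intro}

A state simulates another if it has all the labels of the other and can answer each of its moves, in such a way that the same holds for the states reached. Directed simulations, due to Kurtonina and de~Rijke~\cite{KR97}, require answers in both directions while still comparing labels in one direction only. The two notions preserve existential and positive modal formulas, respectively~\cite{BRV01,KR97}. In a fuzzy graph, every edge has a degree, and a crisp simulation has to answer it by an edge of at least that degree. Logical characterizations for this setting can be found in~\cite{NN21}.

Nguyen~\cite[Theorems~3.5 and~4.5]{Nguyen20} showed that the largest crisp simulation and the largest crisp directed simulation between two finite fuzzy graphs can be computed in time $O((m+n)n)$. Here, $n$ and $m$ are the total numbers of vertices and nonzero edges, the sets of labels are fixed, and degrees are compared in constant time. The point of this bound is that it does not depend on how many different degrees occur. Our aim is to give a simpler proof of it. The most closely related works are the following.
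\begin{itemize}
\item For crisp graphs, the bound is due to Bloom and Paige~\cite{BP95} and Henzinger {\em et al.}~\cite{HHK95} in the case of simulations, and to Nguyen~\cite{Nguyen18} in the case of directed simulations. Shukla {\em et al.}~\cite{SHRS96} treated several behavioral relations uniformly by translating them to Horn clauses.

\item The proof in~\cite{Nguyen20} (see also~\cite{Nguyen22}) groups the matching requirements by triples consisting of an edge label and one vertex from each graph. For each triple, it maintains a sorted collection of edges to be answered and a sorted collection of the answers still available, and it updates them whenever a pair of vertices is discarded. That algorithm was later used as a subroutine for nondeterministic fuzzy transition systems~\cite{Nguyen24}. We know of no earlier simplification of the proof.

\item The fuzzy minimax nets of Nguyen {\em et al.}~\cite{NMS23} give a general method for computing {\em fuzzy} simulations. The nets used for directed simulations~\cite{Nguyen26a} have nodes for the same triples. Using counters and a priority queue, Nguyen~\cite{Nguyen26b} recently obtained the bound $O((m+n)n)$ for the greatest fuzzy directed simulation over the G\"odel structure. The largest crisp directed simulation is not in general the set of pairs of degree~1 in that relation (Remark~\ref{rem:fuzzy}).

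\item Keeping just one witness for a constraint, and resuming the search from it when it is lost, is a standard technique. It underlies Bessi\`ere's arc-consistency algorithm AC-6~\cite{Bessiere94}, the fixed point algorithms of Liu and Smolka~\cite{LS98}, and watched literals in SAT solving~\cite{Chaff01}.
\end{itemize}

We take the grouping by triples and the sorting by degree from~\cite{Nguyen20}, and the use of a single witness from~\cite{Bessiere94,LS98}. What we add is to {\em merge the two collections of each triple into one fixed list}. The matching condition then says that the first surviving entry of the list, if there is one, is an answer (Lemma~\ref{lem:lists}). This simplifies the proof in three ways.
\begin{itemize}
\item No list is ever edited. The doubly linked lists, the table of references into them, the edge identifiers and the shrinking vectors of~\cite{Nguyen20} are replaced by one cursor per list. There are no copies of the current relation to keep consistent, and no pairs that are discarded but still await processing.
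\item The running time comes from one observation: each cursor moves only forward and waits at most once at each entry.
\item Directed simulations require more lists, but no further procedure or invariant.
\end{itemize}
The proof is self-contained apart from comparison sorting. As a by-product, the space used is $O(n^2)$, whereas the table of references in~\cite{Nguyen20} alone has $\Theta(n^3)$ cells for two dense graphs of equal size.

Section~\ref{sec:prel} contains the definitions. Sections~\ref{sec:sim} and~\ref{sec:dir} prove the theorem for simulations and directed simulations, respectively. Section~\ref{sec:aut} deals with fuzzy automata, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

We use the notions of~\cite{Nguyen20}. Let $\SV$ and $\SE$ be fixed finite sets, of vertex labels and edge labels. A {\em fuzzy graph} $G = \tuple{V,E,L}$ consists of a set $V$ of vertices and functions $E : V \times \SE \times V \to [0,1]$ and $L : V \to [0,1]^{\SV}$. A triple $\tuple{x,r,y}$ with $E(x,r,y) > 0$ is a {\em nonzero edge}, and $|E|$ is the number of such triples. Elements of $[0,1]^{\SV}$ are compared pointwise.

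Throughout, $G = \tuple{V,E,L}$ and $G' = \tuple{V',E',L'}$ are fuzzy graphs with finitely many vertices, $n = |V|+|V'|$ and $m = |E|+|E'|$. Consider the following conditions on a relation $Z \subseteq V \times V'$, with the free variables universally quantified:
\begin{align}
\tuple{x,x'} \in Z \ &\to\ L(x) \leq L'(x') \label{eq:label}\\
\tuple{x,x'} \in Z \land E(x,r,y) > 0 \ &\to\ \exists y' \in V'\,(\tuple{y,y'} \in Z \land E(x,r,y) \leq E'(x',r,y')) \label{eq:forth}\\
\tuple{x,x'} \in Z \land E'(x',r,y') > 0 \ &\to\ \exists y \in V\,(\tuple{y,y'} \in Z \land E'(x',r,y') \leq E(x,r,y)). \label{eq:back}
\end{align}
We call $Z$ a {\em (crisp) simulation} between $G$ and $G'$ if it satisfies~\eqref{eq:label} and~\eqref{eq:forth}, and a {\em (crisp) directed simulation} if it satisfies all three conditions. The empty relation is allowed. Condition~\eqref{eq:label} says that $Z$ is a subset of
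\[ Z_L = \{\tuple{x,x'} \in V \times V' \mid L(x) \leq L'(x')\}. \]

We write $\Next_r(x) = \{y \mid E(x,r,y) > 0\}$ and $\Prev_r(y) = \{x \mid E(x,r,y) > 0\}$, and define $\Next'_r$ and $\Prev'_r$ in the same way for $G'$.

As in~\cite{Nguyen20}, $|\SV|$ and $|\SE|$ are constants, vertices and labels are numbered consecutively, and an array access or a comparison of two degrees takes constant time. Space is measured in words, each holding an index or a degree. Note that $m = O(n^2)$.

\begin{remark}\label{rem:fuzzy}
Let $V = \{x,y\}$ and $V' = \{x',y'\}$, with $E(x,r,y) = E'(x',r,y') = 0.5$ and no other nonzero edges. Let a single vertex label have degree $1$ at $y$, $0.5$ at $y'$, and $0$ at $x$ and $x'$. No crisp simulation contains $\tuple{y,y'}$, so none contains $\tuple{x,x'}$. In contrast, the greatest fuzzy directed simulation in the sense of~\cite[Definition~4.1]{Nguyen26b} gives these pairs the degrees $0.5$ and $1$, respectively.
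\end{remark}

\section{Computing Simulations}
\label{sec:sim}

We first express Condition~\eqref{eq:forth} by lists and give an algorithm that works for arbitrary lists. We then determine its cost on the lists that come from $G$ and $G'$.

\subsection{The Lists and the Algorithm}

An {\em entry} is a pair from $V \times V'$ marked either as a {\em demand} or as an {\em offer}. A {\em list} is a finite sequence of entries, in which a pair may occur more than once. An entry is {\em live in $Z$} if its pair belongs to~$Z$. We say that $Z$ {\em satisfies} a list if
\begin{center}
\em the first entry of the list that is live in $Z$, if there is one, is an offer.
\end{center}

For $\tuple{r,y,x'} \in \SE \times V \times V'$, the {\em forward list} $F(r,y,x')$ consists of
\begin{itemize}
\item a demand $\tuple{x,x'}$ of degree $E(x,r,y)$ for each $x \in \Prev_r(y)$,
\item an offer $\tuple{y,y'}$ of degree $E'(x',r,y')$ for each $y' \in \Next'_r(x')$,
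\end{itemize}
in descending order of degree, with offers placed before demands of the same degree. The degrees serve only to fix this order. Let $\mF$ be the family of all forward lists.

\begin{lemma}\label{lem:lists}
A relation $Z \subseteq V \times V'$ satisfies Condition~\eqref{eq:forth} iff it satisfies all lists of $\mF$.
\end{lemma}

\begin{proof}
Fix $r$, $y$ and $x'$. For $x \in \Prev_r(y)$, the offers that precede the demand $\tuple{x,x'}$ in $F(r,y,x')$ are exactly the pairs $\tuple{y,y'}$ with $E(x,r,y) \leq E'(x',r,y')$. Hence, for these $r$, $y$ and $x'$, Condition~\eqref{eq:forth} says that every live demand is preceded by a live offer. This holds iff the first live entry, if there is one, is an offer.
\end{proof}

Algorithm~\ref{alg:refine} moves a cursor along each list to its first live entry. If that entry is a demand, its pair has to be discarded. If it is an offer, the list is satisfied, and it can wait until the pair of that offer is discarded.

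\begin{algorithm}[ht]
\caption{$\Refine(Z_0,\mS)$\label{alg:refine}}
\Input{a relation $Z_0 \subseteq V \times V'$ and a finite family $\mS$ of lists.}
\Output{the largest subset of $Z_0$ that satisfies all lists of $\mS$.}
\BlankLine
$Z := Z_0$,\ \ $\Active := \mS$,\ \ $\Wait[u] := \emptyset$ for all $u \in V \times V'$\;
place a cursor at the beginning of each list\;
\While{$\Active \neq \emptyset$}{
  extract a list $S$ from $\Active$\;
  advance its cursor as long as it is at an entry that is not live in $Z$\;
  \If{the cursor has not run off the end of $S$}{
    let $u$ be the pair under the cursor, and add $S$ to $\Wait[u]$\;
    \If{the entry under the cursor is a demand}{
      remove $u$ from $Z$ and move all lists from $\Wait[u]$ to $\Active$\label{st:remove}\;
    }
  }
}
\Return $Z$\;
\end{algorithm}

\begin{example}
Take the graphs of~\cite[Example~2.5]{Nguyen20}, which have one edge label $r$ and the edges
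\[
G:\ a \xrightarrow{0.7} b,\ \ b \xrightarrow{0.6} c,\ \ b \xrightarrow{0.7} d,\ \ c \xrightarrow{0.5} d,\ \ d \xrightarrow{0.6} b;
\qquad
G':\ e \xrightarrow{0.6} e,\ \ e \xrightarrow{0.7} f,\ \ f \xrightarrow{0.6} e.
\]
Write $xx'$ for $\tuple{x,x'}$. The vertex labels exclude only $de$ from $Z_L$. With $+$ marking offers and $-$ marking demands, the forward lists that contain a demand are
\[
\begin{array}{l@{\qquad}l}
F(r,b,e) = (+bf,\ -ae,\ +be,\ -de) & F(r,b,f) = (-af,\ +be,\ -df) \\
F(r,c,e) = (+cf,\ +ce,\ -be) & F(r,c,f) = (+ce,\ -bf) \\
F(r,d,e) = (+df,\ -be,\ +de,\ -ce) & F(r,d,f) = (-bf,\ +de,\ -cf).
\end{array}
\]
Run $\Refine(Z_L,\mF)$, starting with the left column. Its three lists wait at $bf$, $cf$ and $df$. Next, $F(r,b,f)$ removes $af$ and waits at $be$, and $F(r,c,f)$ waits at $ce$. The list $F(r,d,f)$ removes $bf$, skips $de$ and removes $cf$. This wakes $F(r,b,e)$, which removes $ae$ and waits at $be$, and $F(r,c,e)$, which moves on to $ce$. The result is $\{be,ce,df\}$.
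\end{example}

\begin{lemma}\label{lem:inv}
The ``while'' loop of Algorithm~\ref{alg:refine} has the following invariants.
\begin{enumerate}
\item No entry that a cursor has passed is live in $Z$.
\item Each list is stored once, in $\Active$ or in some $\Wait[u]$, until its cursor runs off the end. If it is in $\Wait[u]$, then $u \in Z$ and its cursor is at an offer with the pair $u$.
\item If $Y \subseteq Z_0$ satisfies all lists of $\mS$, then $Y \subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three hold initially. The first is preserved because cursors pass only entries that are not live, and $Z$ never grows.

For the second, the extracted list $S$ either runs off the end or enters $\Wait[u]$, where $u \in Z$ is the pair under its cursor. If the entry is an offer, nothing else changes. If it is a demand, then $u$ is the only pair to leave $Z$, and all lists of $\Wait[u]$, including $S$, move to $\Active$.

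For the third, suppose that $Y \subseteq Z$ and $u$ is about to be removed. The cursor of $S$ is at a demand with the pair $u$, and by the first invariant no earlier entry is live in $Y$. Since $Y$ satisfies $S$, it follows that $u \notin Y$.
\end{proof}

\begin{theorem}\label{thm:refine}
Algorithm~\ref{alg:refine} puts each list of length $k$ into $\Active$ at most $k+1$ times. It terminates and returns the largest subset of $Z_0$ that satisfies all lists of $\mS$.
\end{theorem}

\begin{proof}
A list comes back to $\Active$ only at the moment when the pair under its cursor is removed from $Z$. This happens at most once for each of its entries, which gives the bound. Every iteration extracts a list from $\Active$, so the loop terminates.

At that point $\Active$ is empty. By the first two invariants, each list either has no live entry or has an offer as its first live entry. Thus, $Z \subseteq Z_0$ satisfies all lists. By the third invariant, it contains every subset of $Z_0$ that does so.
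\end{proof}

\subsection{Implementation and Complexity}

The list $F(r,y,x')$ is the merge of two sorted adjacency arrays, so a cursor can traverse it without the list being built. This yields the main theorem.

\begin{theorem}\label{thm:sim}
For finite fuzzy graphs $G$ and $G'$ over fixed sets of labels, $\Refine(Z_L,\mF)$ returns the largest simulation between $G$ and $G'$. Including the preparation of its input, it can be implemented to run in time $O((m+n)n)$ and space $O(n^2)$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:lists} and Theorem~\ref{thm:refine}.

Compute $Z_L$ as a Boolean matrix, and each of the sets $\Prev_r(y)$ and $\Next'_r(x')$ as an array sorted by descending degree. These arrays have at most $n$ elements each and $m$ in total, so this takes time $O(n^2 + m\log n)$. Represent $F(r,y,x')$ with its cursor by the triple $\tuple{r,y,x'}$ and two indices, pointing to the first elements of $\Prev_r(y)$ and $\Next'_r(x')$ not yet passed. As in ordinary merging, the entry under the cursor comes from the element of greater degree, from $\Next'_r(x')$ in case of a tie, and from the remaining array if one is used up. Advancing the cursor increments the corresponding index. Keep $\Active$ and the sets $\Wait[u]$ as linked stacks. Reading an entry, advancing a cursor by one entry, and pushing or popping a list then take constant time each.

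By Theorem~\ref{thm:refine}, and since cursors only move forward, a list of length $k$ accounts for $O(k+1)$ time in the loop. This includes the cost of moving it in the statement~\ref{st:remove}. There are $|\SE|\,|V|\,|V'| = O(n^2)$ lists, and their total length is
\[
\sum_{r,y,x'} \big(|\Prev_r(y)| + |\Next'_r(x')|\big) \;=\; |V'|\,|E| + |V|\,|E'| \;\leq\; mn.
\]
The total time is therefore $O(n^2+mn)$. The memory holds the sorted arrays, the matrices $Z$ and $\Wait$, and a constant number of words per list, which is $O(m+n^2) = O(n^2)$ in all.
\end{proof}

\section{Computing Directed Simulations}
\label{sec:dir}

Condition~\eqref{eq:back} is Condition~\eqref{eq:forth} with the two graphs exchanged, so we only need to add the corresponding lists. For $\tuple{r,x,y'} \in \SE \times V \times V'$, the {\em backward list} $B(r,x,y')$ consists of
\begin{itemize}
\item a demand $\tuple{x,x'}$ of degree $E'(x',r,y')$ for each $x' \in \Prev'_r(y')$,
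\item an offer $\tuple{y,y'}$ of degree $E(x,r,y)$ for each $y \in \Next_r(x)$,
\end{itemize}
ordered by the same rule as before. Let $\mB$ be the family of all backward lists.

\begin{theorem}\label{thm:dir}
For finite fuzzy graphs $G$ and $G'$ over fixed sets of labels, $\Refine(Z_L,\mF \cup \mB)$ returns the largest directed simulation between $G$ and $G'$. Including the preparation of its input, it can be implemented to run in time $O((m+n)n)$ and space $O(n^2)$.
\end{theorem}

\begin{proof}
The backward lists are the forward lists for $G'$ and $G$, in this order, with every pair reversed. Lemma~\ref{lem:lists}, applied to $G'$, $G$ and $Z^{-1}$, thus shows that $Z$ satisfies~\eqref{eq:back} iff it satisfies all lists of $\mB$. Hence, the directed simulations are exactly the subsets of $Z_L$ that satisfy all lists of $\mF \cup \mB$, and Theorem~\ref{thm:refine} gives the first assertion.

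Each backward list is again the merge of two sorted adjacency arrays. There are now $2|\SE|\,|V|\,|V'|$ lists, of total length at most $2mn$, so the implementation in the proof of Theorem~\ref{thm:sim} gives the stated bounds.
\end{proof}

\section{Applying the Algorithm to Fuzzy Automata}
\label{sec:aut}

A {\em finite fuzzy automaton} over an alphabet $\Sigma$ is $A = \tuple{Q,\delta,\sigma,\tau}$, where $Q$ is a finite non-empty set of states, $\delta : Q \times \Sigma \times Q \to [0,1]$ gives the degrees of transitions, and $\sigma,\tau : Q \to [0,1]$ give the degrees to which states are initial and terminal. Regard $A$ as the fuzzy graph $\tuple{Q,\delta,\tau}$, with $\SE = \Sigma$ and a single vertex label whose degree is given by $\tau$. A {\em simulation} (respectively, {\em directed simulation}) between $A$ and $A' = \tuple{Q',\delta',\sigma',\tau'}$ is a simulation (respectively, directed simulation) $Z$ between these graphs such that, for all $x \in Q$,
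\begin{equation}\label{eq:init}
\sigma(x) > 0 \ \to\ \exists x' \in Q'\,(\tuple{x,x'} \in Z \land \sigma(x) \leq \sigma'(x')).
\end{equation}
Because of~\eqref{eq:init}, such a relation need not exist.

\begin{theorem}\label{thm:aut}
Let $A$ and $A'$ be finite fuzzy automata over a fixed finite alphabet, with $n$ states and $m$ nonzero transitions in total. In time $O((m+n)n)$ and space $O(n^2)$, one can decide whether there is a simulation (respectively, directed simulation) between $A$ and $A'$ and, if so, compute the largest one.
\end{theorem}

\begin{proof}
Compute the largest simulation (respectively, directed simulation) $Z$ between the two graphs by Theorem~\ref{thm:sim} (respectively, Theorem~\ref{thm:dir}), and test~\eqref{eq:init} in time $O(n^2)$. If $Z$ passes the test, it is the required relation. Otherwise, every subset of $Z$ fails the test as well, and no such relation exists.
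\end{proof}

\begin{remark}
In~\cite[Section~5]{Nguyen20}, the comparisons between degrees of the two automata are printed with $<$. We have read them as $\leq$, in agreement with the definitions for graphs. Theorem~\ref{thm:aut} also holds for the strict reading. Place demands before offers of the same degree, so that the offers preceding a demand are exactly those of strictly greater degree. Then start from $Z_0 = \{\tuple{x,x'} \mid \tau(x) = 0 \text{ or } \tau(x) < \tau'(x')\}$ and use $<$ in the final test.
\end{remark}

\section{Conclusions}
\label{sec:conc}

We have given a short proof of Nguyen's theorem that, over fixed sets of labels, the largest crisp simulation and the largest crisp directed simulation between two finite fuzzy graphs can be computed in time $O((m+n)n)$. The degrees of edges enter the argument only through the order of the merged lists. Once that order is fixed, both problems are solved by the same forward scan, which needs only $O(n^2)$ words of memory.

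\end{document}
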